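\documentclass[11pt]{article}
\usepackage{amssymb,amsthm,amsmath}
\usepackage{times}
\usepackage{hyperref}

\newcommand\cF{\mathcal F}
\newcommand\cR{\mathcal R}
\newcommand\bj{\boldsymbol j}
\newcommand\bk{\boldsymbol k}
\newcommand\by{\boldsymbol y}
\newcommand\balpha{\boldsymbol \alpha}
\newcommand\bbR{\mathbb R}
\newcommand\bbC{\mathbb C}
\newcommand\Id{\operatorname{Id}}
\renewcommand\Re{\operatorname{Re}}
\renewcommand\Im{\operatorname{Im}}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\begin{document}
\title{The conditioning of missing data recovery in coherent
  diffraction imaging: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In coherent diffraction imaging (CDI), a beamstop hides the lowest
frequencies of the diffraction pattern. Barmherzig, Barnett, Epstein,
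Greengard, Magland and Rachh showed that the hidden intensities solve a
linear least squares problem, and found the asymptotic size of its condition
number. Their derivation rests on a theorem of Fuchs, which comes from the
asymptotic theory of prolate spheroidal functions. This note proves their
formula from first principles, with its exact constant. Two contour
integrals of elementary functions give matching upper and lower bounds. No
differential equation, special function or eigenfunction is used.
\end{abstract}

\section{Introduction}
A coherent diffraction imaging (CDI) experiment samples
$|\widehat\rho\,|^2$, where $\rho$ is the density of an unknown object. The
samples nearest the origin fall behind a beamstop and are lost. They are
nevertheless tied to the other samples by linear equations, since
$|\widehat\rho\,|^2$ is the Fourier transform of the autocorrelation
$\rho\star\rho$, which vanishes outside a known box. Barmherzig et
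al.~\cite{BBEGMR} proposed filling the hole by solving these equations, and
determined how much the solution can amplify errors in the data.

We use their discrete model. Let $\beta>0$ be the side of the box that
supports the autocorrelation, and $k_0>0$ the half-width of the beamstop. The
integer $N>k_0$ is the highest frequency sampled, and the integer $m>\beta$
is the oversampling factor. In dimension $d$, both the image and its
transform are indexed by $J=[1-mN:mN]^d$. Put
\begin{gather*}
 W=\{\bk\in J:\|\bk\|_\infty\le mk_0\},\\
 S_{AC}=\{\bj\in J:\|\bj\|_\infty\le\beta N\},\qquad R=J\setminus S_{AC}.
\end{gather*}
The data are missing on $W$, and the autocorrelation is zero on $R$.

The main result of~\cite{BBEGMR} is that the condition number $\kappa$ of the
hole-filling problem, and likewise the norm of the operator that solves it,
obeys
\begin{equation}\label{eq:main}
 \kappa\sim\frac{e^{\pi\beta k_0}}{\sqrt{4\pi d}\,[\beta k_0]^{1/4}}.
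\end{equation}
Here, as in the derivation in~\cite[Appendix A]{BBEGMR}, one lets
$m,N\to\infty$ and then $\beta k_0\to\infty$. That derivation reduces the
problem to the largest eigenvalue of an integral operator, and then quotes its
asymptotics from Fuchs~\cite{Fuchs}. Nearly all of the difficulty lies in the
quoted theorem.

We give a complete proof of~\eqref{eq:main}, including the required case of
Fuchs' theorem. It uses the function $e^{c\sqrt{1-z^2}}$, with
$c=\pi\beta k_0$, which is exponentially large inside $(-1,1)$ and has
modulus one on the rest of the real line. There are two steps.
\begin{enumerate}
\item After multiplication by an algebraic factor, this function has a
  Fourier transform that vanishes beyond $c$. Its restriction to $(-1,1)$ is
  therefore almost bandlimited, and Plancherel's theorem bounds the error.
  This bounds $\kappa$ from below.
\item Its reciprocal cancels the growth of any bandlimited function in the
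  complex plane. Cauchy's formula then recovers such a function on $(-1,1)$
  from its values outside. This bounds $\kappa$ from above.
\end{enumerate}

Section~\ref{sec:alg} recalls the algorithm, and Section~\ref{sec:norm}
states~\eqref{eq:main} precisely and reduces it to one dimension. On the way
we reprove the two linear algebra theorems of~\cite{BBEGMR}.
Section~\ref{sec:ex} shows that the limits cannot be taken in an arbitrary
manner. The two steps above are carried out in Appendix~\ref{app}.

\section{The Recovery Algorithm}\label{sec:alg}
Let $\cF$ be the unitary discrete Fourier transform on $J$, so that $\cF^*$
has entries $|J|^{-1/2}e^{\pi i\,\bj\cdot\bk/(mN)}$.

\begin{definition}
For $K,L\subset J$, the block of $\cF^*$ with rows in $L$ and columns in $K$
is written $\cF^*_{L,K}$. We abbreviate $A=\cF^*_{R,W}$ and
$C=\cF^*_{R,W^c}$.
\end{definition}

If $\by$ is the vector of measured intensities and $\balpha$ the vector of
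missing ones, the vanishing of the autocorrelation on $R$ reads
$A\balpha=-C\by$. The following criterion for uniqueness holds for sets
$W,R\subset J$ of any shape, and contains~\cite[Theorem 1]{BBEGMR}.

\begin{theorem}\label{thm:unique}
Write $M=mN$, and let $K_1,L_1\subset[1-M:M]$ be intervals of integers with
$|K_1|\le|L_1|$. If $W\subset K_1\times[1-M:M]^{d-1}$ and
$R\supset L_1\times[1-M:M]^{d-1}$, then $\cF^*_{R,W}$ is injective.
\end{theorem}

\begin{proof}
If both inclusions are equalities, the matrix is $V\otimes U$, with $U$
unitary. Up to nonzero row factors, $V$ is a Vandermonde matrix with $|L_1|$
distinct nodes and $|K_1|$ columns. So $V\otimes U$ is injective, and it stays
so when columns are removed or rows are added.
\end{proof}

When $A$ is injective, the least squares solution is $\balpha=\cR_{R,W}\by$,
where
\[
 \cR_{R,W}=-(A^*A)^{-1}A^*C
\]
is the \emph{recovery operator}. If $\mu_0$ denotes the least eigenvalue of
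$A^*A$, the condition number of the problem is $\kappa=\|A\|/\sqrt{\mu_0}$.

\section{The Norm of the Recovery Operator}\label{sec:norm}
The columns of $\cF^*$ are orthonormal, so for all $K,L\subset J$,
\begin{equation}\label{eq:gram}
 (\cF^*_{L,K})^*\cF^*_{L,K}+(\cF^*_{L^c,K})^*\cF^*_{L^c,K}=\Id .
\end{equation}
Thus $t\mapsto1-t$ carries the $|K|$ squared singular values of one block,
zeros included, to those of the other in reverse order. This
is~\cite[Theorem 2]{BBEGMR}.

From now on $W$ and $S_{AC}$ are the cubes of the introduction. Let $\tau$ be
the norm of $\cF^*_{S_{AC},W}$ when $d=1$. In general this block is the
$d$-th tensor power of the one-dimensional block, so~\eqref{eq:gram} gives
\begin{equation}\label{eq:mu}
 \mu_0=1-\tau^{2d}.
\end{equation}
The rows of $\cF^*$ are also orthonormal, so $CC^*=\Id-AA^*$. If $\mu_0>0$,
it follows that $\cR_{R,W}\cR_{R,W}^*=(A^*A)^{-1}-\Id$. Moreover, each column
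of $A$ has squared length $|R|/|J|$. Hence
\begin{equation}\label{eq:norms}
 \|\cR_{R,W}\|^2=\frac1{\mu_0}-1,\qquad
 1-\Big(\frac{\beta+1}{m}\Big)^d\le\|A\|^2\le1 .
\end{equation}

It remains to understand $\tau$. We normalize the Fourier transform on
$L^2(\bbR)$ as $\widehat f(\xi)=(2\pi)^{-1/2}\int f(x)e^{ix\xi}\,dx$. Let
$T_c$ be the integral operator whose kernel is $(2\pi)^{-1/2}e^{ix\xi}$ on the
rectangle $|x|<1$, $|\xi|<c$, and zero elsewhere. We claim that
\begin{equation}\label{eq:limit}
 \lim_{m,N\to\infty}\tau=\|T_c\|,\qquad c=\pi\beta k_0 .
\end{equation}
To see this, set $\Delta x=1/(\beta N)$, $\Delta\xi=\pi\beta/m$,
$x_j=j\Delta x$ and $\xi_k=k\Delta\xi$. The one-dimensional block has entries
\[
 \Big(\frac{\Delta x\,\Delta\xi}{2\pi}\Big)^{1/2}e^{ix_j\xi_k},
 \qquad |x_j|\le1,\quad|\xi_k|\le c .
\]
Consider the kernel that equals $(2\pi)^{-1/2}e^{ix_j\xi_k}$ on the
$\Delta x\times\Delta\xi$ cell centered at each of these points
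$(x_j,\xi_k)$, and is zero elsewhere. With respect to the normalized
indicator functions of the sides of the cells, its operator has exactly the
entries above, and so has norm $\tau$. By bounded convergence, this kernel
tends to that of $T_c$ in $L^2(\bbR^2)$. The Hilbert--Schmidt norm dominates
the operator norm, and~\eqref{eq:limit} follows.

The analytic content of~\eqref{eq:main} is the next statement, which is due
to Fuchs~\cite{Fuchs}. We prove it in Appendix~\ref{app}.

\begin{theorem}\label{thm:leak}
The number $\epsilon(c)=1-\|T_c\|^2$ is positive for $c>1$, and
\[
 \epsilon(c)\sim4\sqrt{\pi c}\;e^{-2c}\qquad\text{as }c\to\infty .
\]
\end{theorem}

We can now deduce the main result.

\begin{theorem}\label{thm:main}
Fix $d\ge1$. For $\beta k_0\ge1$, the quantities $\mu_0$, $\kappa$ and
$\|\cR_{R,W}\|$ have finite limits as $m$ and $N$ tend independently to
infinity. These limits depend only on $d$ and $\beta k_0$. As
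$\beta k_0\to\infty$,
\begin{gather*}
 \lim_{m,N\to\infty}\mu_0\sim4\pi d\sqrt{\beta k_0}\;e^{-2\pi\beta k_0},\\
 \lim_{m,N\to\infty}\kappa\ \sim\lim_{m,N\to\infty}\|\cR_{R,W}\|
 \sim\frac{e^{\pi\beta k_0}}{\sqrt{4\pi d}\,[\beta k_0]^{1/4}} .
\end{gather*}
\end{theorem}

\begin{proof}
By~\eqref{eq:mu} and~\eqref{eq:limit}, $\mu_0$ tends to
$\mu=1-(1-\epsilon(c))^d>0$. In particular $A$ is injective for large $m,N$.
By~\eqref{eq:norms}, $\kappa\to\mu^{-1/2}$ and
$\|\cR_{R,W}\|\to(\mu^{-1}-1)^{1/2}$. Theorem~\ref{thm:leak} gives
$\mu\sim d\,\epsilon(c)\sim4d\sqrt{\pi c}\,e^{-2c}$. Now put
$c=\pi\beta k_0$.
\end{proof}

The classical route to Theorem~\ref{thm:leak}, see~\cite{Fuchs,Slepian},
passes through the extremal function. A commuting differential operator
identifies the top eigenfunction of $T_c^*T_c$ as the prolate spheroidal
function $\psi_0$~\cite{SP}. With $\psi_0$ normalized on $(-1,1)$, the
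eigenvalue satisfies $\partial_c\log\lambda_0=2\psi_0(1)^2/c$; see
also~\cite{BK}. One must then find the exponentially small number $\psi_0(1)$
to leading order, by following a solution of the differential equation from
the center of the interval to the singular endpoint. Appendix~\ref{app} needs
none of these steps.

Several later arguments also avoid the differential equation. They cover
ranges of parameters that we do not treat, but do not give the constant in
Theorem~\ref{thm:leak}. Barnett~\cite{BarnettDFT} bounds the condition number
of a Fourier block from below with a Kaiser--Bessel trial vector. Shah and
Urschel~\cite{SU} find the exponential rate for square blocks.
Kulikov~\cite{Kulikov} uses complex analysis to bound the eigenvalues near
$1$ from both sides, up to constant factors in the exponent.

Our argument borrows from earlier work as follows. The trial function $u$
below is the WKB approximation to $\psi_0$ found by Slepian~\cite{Slepian};
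see~\cite[Section 5]{BarnettES}. We never need to know that it approximates
$\psi_0$. The closest precedent for our use of it
is~\cite[Lemma 11]{BarnettES}, where the Fourier integral of
$e^{c\sqrt{1-x^2}}$ is moved onto the branch cuts and a semicircle to get a
pointwise bound for $|\xi|\ge3c$. Inserting a damping factor in Cauchy's
formula goes back to Carleman~\cite{Carleman}, and the algebraic factor is
modeled on the Szeg\H{o} function of a weight~\cite{Szego}. What we add is
the observation that these devices, used in $L^2$, give two bounds that agree
to leading order.

\section{An Example}\label{sec:ex}
Theorem~\ref{thm:main} says that~\eqref{eq:main} holds to any prescribed
relative accuracy once $\beta k_0$ is large, and $m,N$ are large in terms of
$\beta$ and $k_0$. Some condition of the second kind is necessary.

\begin{example}
Take $\beta=3/2$, $m=N\ge2$ and $k_0=N-1$, so that $m$, $N$ and $\beta k_0$
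all tend to infinity with $N$. For $d=1$ we have $|W|=2N^2-2N+1$ and
$|R|\le2N^2-3N$. There are more unknowns than equations, so $\mu_0=0$.
By~\eqref{eq:mu}, $\tau=1$, and $A$ fails to be injective in every dimension.
\end{example}

\section{Conclusions}
The conditioning of the hole-filling problem can be found without studying
its singular vectors. Unitarity and the tensor structure reduce it to the
single number $\epsilon(c)$. One explicit function shows that the
amplification in~\eqref{eq:main} occurs. One explicit recovery formula,
equation~\eqref{eq:cauchy} below, shows that asymptotically nothing worse
does.

\appendix
\section{Appendix}\label{app}
Here we prove Theorem~\ref{thm:leak}. Let $c>1$, $I=(-1,1)$ and
$E=\bbR\setminus I$. Using principal square roots, define
\[
 q(z)=\sqrt{1-z^2},\qquad h=\sqrt{1+1/q},\qquad
 u=\frac{h\,e^{cq}}{1+q},\qquad v=h\,e^{-cq}.
\]
On $\bbC\setminus E$ we have $\Re q>0$, so all four functions are analytic
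there. They are positive on $I$, and take conjugate values at conjugate
points. On $E$ we give them their boundary values from the upper half-plane.
Near $\pm1$ they are $O(|z\mp1|^{-1/4})$, so small arcs around these points
contribute nothing, in the limit, to the contour integrals below.

For $|z|>1$ and $\pm\Im z>0$ we have $q(z)=\mp iz\sqrt{1-z^{-2}}$, as one
checks on the imaginary axis. Therefore, as $|z|\to\infty$,
\begin{equation}\label{eq:growth}
 |u(z)|=O\big(e^{c|\Im z|}/|z|\big),\qquad
 |v(z)|=O\big(e^{-c|\Im z|}\big).
\end{equation}
At the points $t=\pm\sqrt{1+s^2}$ of $E$, with $s>0$, we have $q=\mp is$.
Thus $|e^{cq}|=1$, $|1+q|=|t|$ and $|h|^2=|t|/s$, and so
\begin{equation}\label{eq:pi}
 \int_E|u(t)|^2\,dt=\int_E\frac{|v(t)|^2}{t^2}\,dt
 =2\int_0^\infty\frac{ds}{1+s^2}=\pi .
\end{equation}

\paragraph{The upper bound.}
By~\eqref{eq:growth}, $u(z)e^{icz}=O(1/|z|)$ at infinity in the upper
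half-plane. Cauchy's theorem and Jordan's lemma give
\[
 \lim_{r\to\infty}\int_{-r}^ru(x)e^{ix\xi}\,dx=0\qquad\text{for }\xi>c .
\]
Since $u\in L^2(\bbR)$, this means that $\widehat u=0$ almost everywhere on
$(c,\infty)$.

Write $u=a+b$, where $a=u\mathbf 1_I$ and $b=u\mathbf 1_E$. Then
$\widehat a=-\widehat b$ on $(c,\infty)$, and $|\widehat a|$ is even because
$a$ is real. By Plancherel's theorem and~\eqref{eq:pi},
\[
 \epsilon(c)\|a\|^2\le\|a\|^2-\|T_ca\|^2
 =\int_{|\xi|>c}|\widehat a|^2\,d\xi
 =2\int_c^\infty|\widehat b|^2\,d\xi\le2\|b\|^2=2\pi .
\]
Substituting $x=\sin\theta$, and using $1-\theta^2/2\le\cos\theta\le1$, we get
\[
 \|a\|^2=\int_{-\pi/2}^{\pi/2}\frac{e^{2c\cos\theta}}{1+\cos\theta}\,d\theta
 \ge\frac{e^{2c}}2\int_{-\pi/2}^{\pi/2}e^{-c\theta^2}\,d\theta
 \sim\frac{e^{2c}}2\sqrt{\frac\pi c}.
\]
Hence $\epsilon(c)\le(1+o(1))\,4\sqrt{\pi c}\,e^{-2c}$.

\paragraph{The lower bound.}
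For $g\in C_c^\infty(-c,c)$ with $\|g\|=1$, put
\[
 F(z)=\frac1{\sqrt{2\pi}}\int_{-c}^cg(\xi)e^{-iz\xi}\,d\xi,\qquad
 \eta=\int_E|F(t)|^2\,dt .
\]
Then $\|F\|=1$ and $T_c^*g=F\mathbf 1_I$. Since $\|T_c^*\|=\|T_c\|$, and
$C_c^\infty(-c,c)$ is dense in $L^2(-c,c)$, the infimum of $\eta$ over all
such $g$ is $\epsilon(c)$.

The function $F$ is entire, and an integration by parts shows that
$F(z)=O(e^{c|\Im z|}/|z|)$. By~\eqref{eq:growth}, $Fv=O(1/|z|)$ at infinity.
Apply Cauchy's formula to $Fv$ on a disk slit along $E$, and let the radius
tend to infinity. The integral over the circle tends to zero, and $v$ jumps
by $2i\Im v$ across $E$. We obtain
\begin{equation}\label{eq:cauchy}
 F(x)v(x)=\frac1\pi\int_E\frac{F(t)\,\Im v(t)}{t-x}\,dt,\qquad x\in I .
\end{equation}
For $x\in I$ and $t\in E$ we have $|t-x|\ge(1-|x|)|t|$. We also have
$h(x)^2\ge2$ and $2q(x)\le2-x^2$, so that $v(x)^2\ge2e^{cx^2-2c}$. The
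Cauchy--Schwarz inequality now gives
\begin{equation}\label{eq:point}
 |F(x)|^2\le\eta\,\frac{B(c)\,e^{2c}}{2\pi^2}\,\frac{e^{-cx^2}}{(1-|x|)^2},
 \qquad B(c)=\int_E\frac{(\Im v(t))^2}{t^2}\,dt .
\end{equation}
To evaluate $B(c)$, write $2(\Im v)^2=|v|^2-\Re(v^2)$. At $t=\sqrt{1+s^2}$ we
have $v^2=(1+i/s)e^{2ics}$, and at $-t$ we have its conjugate.
By~\eqref{eq:pi} and the Riemann--Lebesgue lemma,
\begin{equation}\label{eq:B}
 B(c)=\frac\pi2-\Re\int_0^\infty\frac{(s+i)\,e^{2ics}}{(1+s^2)^{3/2}}\,ds
 \longrightarrow\frac\pi2\qquad\text{as }c\to\infty .
\end{equation}

We integrate~\eqref{eq:point} over $|x|\le1-c^{-2}$. On the rest of $I$ we
use the bound $|F(x)|^2\le c/\pi$, which is Cauchy--Schwarz applied to the
definition of $F$. This yields
\begin{equation}\label{eq:total}
 1-\eta=\int_I|F|^2\,dx
 \le\frac2{\pi c}+\eta\,\frac{B(c)G(c)\,e^{2c}}{2\pi^2},
\end{equation}
where, splitting the integral at $|x|=c^{-1/4}$,
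\begin{equation}\label{eq:G}
 G(c)=\int_{|x|\le1-c^{-2}}\frac{e^{-cx^2}\,dx}{(1-|x|)^2}
 \le\frac{\sqrt{\pi/c}}{(1-c^{-1/4})^2}+2c^4e^{-\sqrt c}
 \sim\sqrt{\frac\pi c}.
\end{equation}
Neither $B$ nor $G$ depends on $g$. Solving~\eqref{eq:total} for $\eta$ and
taking the infimum, we find
\[
 \epsilon(c)\ge\frac{1-2/(\pi c)}{1+B(c)G(c)\,e^{2c}/(2\pi^2)}>0 .
\]
By~\eqref{eq:B} and~\eqref{eq:G}, this gives
$\epsilon(c)\ge(1-o(1))\,4\sqrt{\pi c}\,e^{-2c}$, which matches the upper
bound. \qed

\end{document}
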